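\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\fbar}{{\overline F}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cheb}{\mathsf T}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How far can a survival scoring rule\\ undo the effect of censoring?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dawid's hazard scores are proper under any independent censoring, but
the way they rank imperfect forecasts depends on that censoring. This
note determines how much of the dependence can be removed. Fix a
strictly proper hazard score and a finite horizon, which each of $n$
individuals reaches, alive and uncensored, with probability at least
$a$. We construct a proper rule, requiring no knowledge of the
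censoring distribution, under which the forecast with the better
expected score has uncensored discrepancy at most
$\coth^2(n\artanh\sqrt a)$ times that of its rival. No locally bounded
function of the data and the forecast achieves a smaller factor.
Dawid's rule is thus optimal for $n=1$. For small $a$, a given factor
above $1$ needs of order $a^{-1/2}$ individuals, where Kaplan--Meier
weighting needs of order $a^{-1}$.
\end{abstract}

\section{Samples of survival data}
\label{sec:data}

Fix a horizon $0<\tau<\infty$. A forecast $Q$ for a survival time $T$
is specified by a measurable hazard function $\lambda_Q$ on $[0,\tau]$,
bounded and bounded away from $0$; its survivor function is $\fbar_Q$.
The true distribution $P$ is of the same kind. The censoring time $C$
is independent of $T$, with an unknown distribution $\Pi$ on
$[0,\tau]$, and we put $G(u):=\Pi(C\ge u)$. ``No censoring'' means
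$C=\tau$. The data $\mathbf x=(x_1,\dots,x_n)$ are $n$ independent
realisations $x_i=(m_i,\delta_i)$ of $M=\min\{T,C\}$ and
$\Delta=\ind(T\le C)$.

Throughout, $\psi$ is a fixed strictly concave function on
$(0,\infty)$, $\psi'$ is a choice of supergradient, and
\[
 \gamma(\lambda):=\psi(\lambda)-\lambda\psi'(\lambda),\qquad
 \rho(\lambda,\lambda'):=\gamma(\lambda')+\lambda\psi'(\lambda')-\psi(\lambda).
\]
Then $\rho\ge0$, with equality only for $\lambda=\lambda'$. Dawid
\cite{dawid} shows that the penalty
\begin{equation}
 \label{eq:S}
 S(x,Q)=\int_0^m\gamma\{\lambda_Q(u)\}\,du+\psi'\{\lambda_Q(m)\}\,\delta
\end{equation}
is proper for every $\Pi$. With no censoring its discrepancy, the
excess of the expected score of $Q$ over that of $P$, is
\begin{equation}
 \label{eq:d}
 d(P,Q)=\int_0^\tau\rho\{\lambda_P(u),\lambda_Q(u)\}\,\fbar_P(u)\,du .
\end{equation}
Censoring multiplies the integrand by $G(u)$, and Dawid warns that
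conclusions reached under one censoring process need not carry over to
another. We ask how well any rule can preserve the comparisons made by
\eqref{eq:d}.

\section{Faithful scoring rules}
\label{sec:faithful}

A \emph{rule} is any real function $R(\mathbf x,Q)$ that is measurable
in $\mathbf x$. It may use all $n$ observations together, for instance
to estimate $\Pi$. We call $R$ \emph{locally bounded} if, for each
compact interval in $(0,\infty)$, it is bounded over all $\mathbf x$
and all $Q$ whose hazard takes values in that interval. Write
$R_\Pi(P,Q)$ for the expected score.

Let $0<a<1$ and $K\ge1$. The pair $(P,\Pi)$ is \emph{admissible} if
\[
 \Pr(M=\tau)=\fbar_P(\tau)\,G(\tau)\ge a .
\]
We call $R$ \emph{$K$-faithful} (at level $a$) if, for all admissible
$(P,\Pi)$ and all forecasts $Q_1,Q_2$,
\begin{equation}
 \label{eq:faith}
 d(P,Q_1)>K\,d(P,Q_2)\quad\Longrightarrow\quad R_\Pi(P,Q_1)>R_\Pi(P,Q_2).
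\end{equation}
Equivalently, a forecast that minimises the expected score over any set
of candidates comes within a factor $K$ of minimising \eqref{eq:d} over
that set. Only the ordering of expected scores matters here. Taking
$Q_2=P$ shows that a faithful rule is proper at admissible pairs:
$R_\Pi(P,Q)>R_\Pi(P,P)$ whenever $d(P,Q)>0$.

With $\cheb_n$ the Chebyshev polynomial of degree $n$, define
\begin{equation}
 \label{eq:Kn}
 \varepsilon:=1\Big/\cheb_n\!\left(\frac{1+a}{1-a}\right),\qquad
 K_n(a):=\frac{1+\varepsilon}{1-\varepsilon}=\coth^2\bigl(n\artanh\sqrt a\,\bigr).
\end{equation}
The last equality holds because $(1+a)/(1-a)=\cosh(2\artanh\sqrt a)$.

\begin{theorem}
Let $\psi$ be strictly concave, $n\ge1$ and $0<a<1$.
\begin{enumerate}
\item[(i)] There is a locally bounded rule that is proper for every
 $\Pi$, and whose discrepancy lies between $(1-\varepsilon)\,d(P,Q)$
 and $(1+\varepsilon)\,d(P,Q)$ whenever $(P,\Pi)$ is admissible. In
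 particular it is $K_n(a)$-faithful.
\item[(ii)] No locally bounded rule is $K$-faithful with $K<K_n(a)$.
\end{enumerate}
\end{theorem}

So for no sample size does a locally bounded rule always reproduce the
uncensored ranking. Part (i) is proved in \S\ref{sec:upper}, and part
(ii), which is the main task, in \S\ref{sec:lower}.

\section{Censoring at known times}
\label{sec:known}

Let $W$ be a bounded, jointly measurable random function on $[0,\tau]$,
independent of the observation $x$, and weight \eqref{eq:S} as follows:
\[
 S^W(x,Q):=\int_0^mW(u)\,\gamma\{\lambda_Q(u)\}\,du+W(m)\,\psi'\{\lambda_Q(m)\}\,\delta .
\]
We have $\Pr(M\ge u)=\fbar_P(u)G(u)$, and observed failures have
density $\lambda_P\fbar_PG$. Hence the discrepancy of $S^W$ is
\begin{equation}
 \label{eq:dW}
 \int_0^\tau\rho\{\lambda_P(u),\lambda_Q(u)\}\,\fbar_P(u)\,\omega(u)\,du,
 \qquad \omega(u):=G(u)\,\E W(u).
\end{equation}

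Suppose for the moment that censoring before $\tau$ can occur only at
known times $c_2<\dots<c_n$. Score the first individual with the weight
\[
 W(u)=\prod_{l:\,c_l<u}\ind(m_l\ge c_l)\prod_{l:\,c_l\ge u}\ind(m_l>c_l).
\]
Since $G(u)=\prod_{c_l<u}\Pr(M>c_l)/\Pr(M\ge c_l)$, we get
$\omega(u)=\prod_l\Pr(M>c_l)$, which is free of $u$. This rule ranks
forecasts exactly as \eqref{eq:d} does, although it is a badly biased
estimator of the uncensored expected score.

Part (ii) therefore cannot be obtained from a lower bound on bias, nor
from censoring at a few fixed times. We shall have to show that, with
many possible censoring times, an unknown common factor is of no help.

\section{Arbitrary censoring}
\label{sec:upper}

\subsection{Reduction to a binomial count}

Fix $u\le\tau$ and take $N\ge0$ observations. Rank them by increasing
$m$, with failures first in a tie. Put $\chi_i=1$ if the observation of
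rank $i$ was censored strictly before $u$, and $\chi_i=0$ otherwise.
Almost surely, tied observations are all censored, and so have the same
$\chi$.

Start a pointer at position $0$, and take $i=1,\dots,N$ in turn. If
$\chi_i=1$, move the pointer from its current position $s$ to $i$ with
probability $1/(i-s)$; otherwise leave it. Let $Z$ be its final
position.

\begin{lemma}
\label{lem:binom}
If $G(u)>0$, there is a probability measure $\mu_u$ on
$[\Pr(M\ge u),1]$, not depending on $N$, such that
\begin{equation}
 \label{eq:mix}
 \Pr(Z=s)=\int\binom Ns(1-y)^sy^{N-s}\,\mu_u(dy),\qquad
 \int\frac{\mu_u(dy)}{y}=\frac1{G(u)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta>N$. A step with $\chi_i=1$ multiplies the expectation of
$\zeta/(\zeta-s)$ by $1+1/(\zeta-i)$. Thus, given the data,
\begin{equation}
 \label{eq:prod}
 \E\left(\frac{\zeta}{\zeta-Z}\,\Big|\,\text{data}\right)
 =\prod_{i=1}^N\left(1+\frac{\chi_i}{\zeta-i}\right).
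\end{equation}
Take $\zeta=L+1$ for an integer $L\ge N$, and put $\chi_i=0$ for
$N<i\le L$. In a uniform random permutation of $\{1,\dots,L\}$, call a
cycle \emph{marked} if its largest element $i$ has $\chi_i=1$. Building
the permutation by inserting $L,L-1,\dots,1$ in turn shows that the
events ``$i$ is the largest element of its cycle'' are independent,
with probabilities $1/(L+1-i)$. So the product in \eqref{eq:prod} is
the expected number of sets that are unions of marked cycles. This
equals
\[
 \sum_{A\subseteq\{1,\dots,N\}}q(A)\Big/\binom L{|A|},
\]
where $q(A)$ is the probability that all cycles of a uniform
permutation of $A$ are marked, and $q(\emptyset)=1$. On the left of
\eqref{eq:prod} use the identity
$(L+1)/(L+1-s)=\sum_k\binom sk/\binom Lk$. The functions
$L\mapsto1/\binom Lk$ are linearly independent, so
$\E\{\binom Zk\mid\text{data}\}=\sum_{|A|=k}q(A)$.

Now $q(A)$ depends only on the observations in $A$. Hence
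$\E\binom Zk=\binom Nk q_k$, where $q_k$, the mean of $q$ for a sample
of size $k$, does not depend on $N$. By inclusion and exclusion,
\[
 0\le\Pr(Z=s)=\binom Ns\sum_j(-1)^j\binom{N-s}j q_{s+j}
 \qquad(0\le s\le N).
\]
As this holds for every $N$, Hausdorff's moment theorem gives a
probability measure $\mu_u$ on $[0,1]$ with
$q_k=\int(1-y)^k\mu_u(dy)$. The first part of \eqref{eq:mix} follows.
The claim about the support follows from $q_k\le\Pr(M<u)^k$.

Finally, let $p_j$ be the probability that the last of $j$ observations
is censored before $u$. Distinct cycles involve independent
individuals, so the cycle index formula gives
$\int y^{-1}\mu_u(dy)=\sum_kq_k=\exp\sum_{j\ge1}p_j/j$. With $F_M$ the
distribution function of $M$ and $\Pi^c$ the continuous part of $\Pi$,
\[
 \frac{p_j}j=\int_{[0,u)}F_M(s)^{j-1}\,\fbar_P(s)\,\Pi^c(ds)
 +\sum_{s<u}\frac{F_M(s)^j-F_M(s-)^j}{j}.
\]
Since $1-F_M(s)=\fbar_P(s)\,\Pi(C>s)$, the sum over $j$ is
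\[
 \int_{[0,u)}\frac{\Pi^c(ds)}{\Pi(C>s)}
 +\sum_{s<u}\log\frac{\Pi(C\ge s)}{\Pi(C>s)}=-\log G(u).\qedhere
\]
\end{proof}

\subsection{The optimal rule}

Let $\varphi$ be a polynomial of degree at most $n$ with
$\varphi(0)=0$, and define $\beta_0,\dots,\beta_{n-1}$ by
\[
 \frac{\varphi(y)}y=\sum_{s=0}^{n-1}\beta_s\binom{n-1}s(1-y)^sy^{n-1-s}.
\]
For individual $i$ and time $u$, run the pointer on the other $n-1$
observations and put $W_i(u):=\E(\beta_Z\mid\text{data})$. This gives
the locally bounded rule
\begin{equation}
 \label{eq:Rphi}
 R^\varphi(\mathbf x,Q):=\frac1n\sum_{i=1}^nS^{W_i}(x_i,Q).
\end{equation}
Its discrepancy is \eqref{eq:dW}, where $\omega(u)=0$ if $G(u)=0$, and
otherwise, by Lemma~\ref{lem:binom},
\begin{equation}
 \label{eq:omega}
 \omega(u)=\int\varphi(y)\,\frac{G(u)\,\mu_u(dy)}{y}.
\end{equation}
The measure in \eqref{eq:omega} has total mass $1$. So $\omega(u)$ is
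an average of values of $\varphi$ on $[\Pr(M\ge u),1]$, an interval
contained in $[a,1]$ for admissible pairs.

Now choose
\begin{equation}
 \label{eq:phistar}
 \varphi^*(y):=1-\varepsilon\,\cheb_n\!\left(\frac{1+a-2y}{1-a}\right).
\end{equation}
This vanishes at $0$ and lies in $[1-\varepsilon,1+\varepsilon]$ on
$[a,1]$. It is also positive on $(0,a]$, because $\cheb_n$ is strictly
increasing on $[1,\infty)$. Thus $\omega\ge0$ for every $\Pi$, and
$|\omega-1|\le\varepsilon$ for admissible pairs. This proves part (i).

\section{The lower bound}
\label{sec:lower}

Let $R$ be locally bounded and $K$-faithful, and fix $a<b<b'<1$. We
shall produce a polynomial $f$ of degree at most $n$ with
\begin{equation}
 \label{eq:goal}
 f(0)=0,\qquad f(1)>0,\qquad f(y)\le Kf(y')\quad(y,y'\in[b',1]).
\end{equation}
This is enough. Indeed, if $f_-$ and $f_+$ are the extreme values of
$f$ on $[b',1]$, then $1-2f/(f_-+f_+)$ equals $1$ at $0$ and has
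modulus at most $(K-1)/(K+1)$ on $[b',1]$. By Chebyshev's extremal
property, a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$
is bounded by $\cheb_n(v)$ at any $v\ge1$. So
\[
 1\le\frac{K-1}{K+1}\,\cheb_n\!\left(\frac{1+b'}{1-b'}\right),
\]
that is, $K\ge K_n(b')$. Letting $b$ and $b'$ decrease to $a$ gives
part (ii).

To find $f$, we first extract from the ordinal property
\eqref{eq:faith} numerical weights resembling $\omega(u)$. We then
place the censoring at times which these weights can distinguish only
by their order.

\subsection{Perturbing an exponential distribution}

Let $P_0$ have constant hazard $\alpha$, where $e^{-\alpha\tau}=a/b$.
Cut $(0,\tau]$ into $2^k$ consecutive left-open intervals, called
\emph{cells}, of equal $P_0$-probability, and halve each cell in the
same sense. For $\theta\in[-1,1]^{2^k}$, obtain $P^\theta$ by
multiplying the density of $P_0$ by $1+\theta_c/2$ on the first half of
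cell $c$, and by $1-\theta_c/2$ on the second.

The survivor functions of $P^\theta$ and $P_0$ agree at the ends of the
cells, and their ratio tends to $1$ uniformly as $k\to\infty$. We take
$k$ large enough that all the hazards lie in $[\alpha/4,2\alpha]$. Then
$|R(\cdot,P^\theta)|\le B$, with $B$ independent of $k$ and $\theta$.

The hazard on cell $c$ depends only on $\theta_c$, and is $\alpha$ if
$\theta_c=0$. The contribution of that cell to
$d(P^\theta,P^{\theta'})$ is therefore
\begin{equation}
 \label{eq:cell}
 \begin{array}{ll}
 0&\text{if }\theta_c=\theta'_c,\\[2pt]
 2^{-k}\{\kappa+o(1)\}&\text{if }\theta_c=\pm1,\ \theta'_c=0,\\[2pt]
 \text{between }2^{-k}\kappa_1\text{ and }2^{-k}\kappa_2
   &\text{if }\theta_c=0,\ \theta'_c=\pm1,
 \end{array}
\end{equation}
uniformly in $c$ for large $k$. Here
$\kappa=(1-a/b)\{\rho(\alpha/2,\alpha)+\rho(3\alpha/2,\alpha)\}/(2\alpha)$,
and the constants $\kappa,\kappa_1,\kappa_2$ are positive by strict
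concavity.

Let $J$ be a power of $2$, and let the \emph{blocks} $I_1,\dots,I_J$ be
the cells for $k=\log_2J$. We always take $2^k\ge J$. Consider
censoring distributions $\pi=(\pi_1,\dots,\pi_J,\pi_\infty)$, with mass
$\pi_l$ at the left end of $I_l$ and mass $\pi_\infty$ at $\tau$. Let
$\Sigma$ be the set of those with $\pi_\infty\ge b$, so that
$(P^\theta,\pi)$ is admissible for $\pi\in\Sigma$. Write $\pi^\circ$
for no censoring. On $I_j$ the function $G$ takes the value
\[
 G_j(\pi):=\pi_{j+1}+\dots+\pi_J+\pi_\infty .
\]
Let $\mathcal V_j$ be the space of functions on $\Sigma$ of the form
$G_j(\pi)A(\pi)$, with $A$ a homogeneous polynomial of degree $n-1$.
Being finite-dimensional, $\mathcal V_j$ is closed under pointwise
limits and integrals.

\begin{lemma}
\label{lem:div}
If $\theta$ and $\theta'$ differ only on cells in $I_j$, then the
function
$\pi\mapsto R_\pi(P^{\theta'},P^{\theta'})-R_\pi(P^\theta,P^\theta)$
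belongs to $\mathcal V_j$.
\end{lemma}

\begin{proof}
Put $\theta(t)=\theta+t(\theta'-\theta)$. Under $P^{\theta(t)}$ and
$\pi$, one observation has law
$\mathcal L_t=\mathcal L_0+t\,G_j(\pi)\,\sigma$, where $\mathcal L_0$
is linear in $\pi$ and the signed measure $\sigma$ is free of $\pi$.
For an integer $r\ge1$ put
\[
 R_i=R(\cdot,P^{\theta(i/r)}),\qquad
 H_i=\int R_i\,d\mathcal L_{i/r}^{\otimes n},\qquad
 \nu_i=\mathcal L_{(i+1)/r}^{\otimes n}-\mathcal L_{i/r}^{\otimes n}.
\]
Expanding the product measures shows that
$\int R_i\,d\nu_i\in\mathcal V_j$. Propriety gives, for $\pi\in\Sigma$,
\[
 \int R_{i+1}\,d\nu_i\ \le\ H_{i+1}-H_i\ \le\ \int R_i\,d\nu_i .
\]
Sum over $0\le i<r$. The resulting bounds on $H_r-H_0$ differ by
\[
 \int R_0\,d\nu_0-\int R_r\,d\nu_{r-1}
 +\sum_{i=1}^{r-1}\int R_i\,d(\nu_i-\nu_{i-1}).
\]
As $\mathcal L_t^{\otimes n}$ is polynomial in $t$, the total
variations of $\nu_i$ and $\nu_i-\nu_{i-1}$ are $O(1/r)$ and
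$O(1/r^2)$. Since $|R_i|\le B$, the difference is $O(1/r)$. The
function in the lemma, which equals $H_r-H_0$ for every $r$, is thus a
pointwise limit of members of $\mathcal V_j$.
\end{proof}

\subsection{A limiting entropy}

Give each cell $c$ a uniform variable $U_c$ on $(0,1)$ and a fair sign
$s_c$, all independent. For $z\in[0,1]^J$, call a cell
$c\subseteq I_j$ \emph{active} if $U_c<z_j$. Let $P_z$ be the random
distribution $P^\theta$ with $\theta_c=s_c$ on active cells and
$\theta_c=0$ elsewhere. Define
\[
 \Phi_\pi(z,z'):=\lim_k\E R_\pi(P_z,P_{z'}),\qquad h_\pi(z):=\Phi_\pi(z,z).
\]
The limits are taken along one free ultrafilter on the integers $k$,
the same for every $J$. They exist because all terms are bounded by
$B$.

Suppose $z'\le z$ coordinatewise. Condition on all the $U_c$ and on the
signs of the cells active for $z'$, which fixes $P_{z'}$. The cell
probabilities do not depend on $\theta$, and two of the $n$ survival
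times share a cell with probability at most $n^22^{-k}$. Off that
event, averaging over the remaining signs turns the law of a sample
from $P_z$ into that of a sample from $P_{z'}$. Hence
\begin{equation}
 \label{eq:pyth}
 \Phi_\pi(z,z')=h_\pi(z')\qquad(z'\le z).
\end{equation}
Also, by \eqref{eq:cell} and the law of large numbers,
$d(P_z,P_{z'})\to\kappa\|z-z'\|_1/J$ in probability. Combining this
with \eqref{eq:faith}, \eqref{eq:pyth} and the bound $B$, we get for
$\pi\in\Sigma$
\begin{equation}
 \label{eq:cone}
 h_\pi(z'')\ge h_\pi(z')\quad\text{if }z',z''\le z
 \text{ and }\|z-z''\|_1>K\|z-z'\|_1 .
\end{equation}
In particular $h_\pi$ is non-increasing in each coordinate. By
Lemma~\ref{lem:div},
\begin{equation}
 \label{eq:inV}
 h_\pi(z)-h_\pi(z')\in\mathcal V_j\quad
 \text{if $z$ and $z'$ differ only in coordinate $j$.}
\end{equation}

We must check that the limit is not degenerate. Write
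$\one=(1,\dots,1)$, and abbreviate $P_{t\one}$,
$\Phi_{\pi^\circ}(t\one,t'\one)$ and $h_{\pi^\circ}(t\one)$ to $P_t$,
$\Phi(t,t')$ and $h(t)$. None of these depends on $J$.

\begin{lemma}
\label{lem:nondeg}
The function $h$ is not constant on $(0,1)$.
\end{lemma}

\begin{proof}
Suppose $h=h^*$ on $(0,1)$. For $t<1/2$ close to $1/2$ we have
$K\kappa_2(1/2-t)<\kappa(t-1/4)$. Propriety, then \eqref{eq:cell} with
\eqref{eq:faith}, and then \eqref{eq:pyth} give
\[
 h^*=\Phi(t,t)\le\Phi(t,1/2)\le\Phi(t,1/4)=h^*.
\]
On $[0,1/2]$, however, $\Phi(t,1/2)$ is a polynomial in $t$ of degree
at most $n$. For, given $P_{1/2}$, its active cells stay active in
$P_t$ independently with probability $2t$, and the sample meets at most
$n$ cells. It follows that
\[
 \Phi(0,1/2)=h^*\le h(0)=R_{\pi^\circ}(P_0,P_0).
\]
Choose a fixed $Q$, with constant hazard near $\alpha$, such that
$0<Kd(P_0,Q)<\kappa_1/3$. By \eqref{eq:cell},
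$d(P_0,P_{1/2})\ge\kappa_1/3$ with probability tending to $1$. So
\eqref{eq:faith} gives
$\Phi(0,1/2)\ge R_{\pi^\circ}(P_0,Q)>R_{\pi^\circ}(P_0,P_0)$, a
contradiction.
\end{proof}

We may therefore fix $\eta\in(0,1/4)$ with $c_0:=h(2\eta)-h(1-2\eta)>0$.

\subsection{Weights for the blocks}

The function $h_\pi$ is bounded and monotone, hence Lebesgue
measurable. Convolve it with a smooth probability density having
compact support in $(-\eta,\eta)^J$. The result $\tilde h_\pi$ is
smooth near $[\eta,1-\eta]^J$, where it inherits \eqref{eq:cone} and
\eqref{eq:inV}.

Let $e_i$ be the $i$th coordinate vector. Apply \eqref{eq:cone} with
$z'=z-se_i$ and $z''=z-K'se_j$, where $K'>K$. Letting $s\downarrow0$
and then $K'\downarrow K$ gives
$0\le-\partial_i\tilde h_\pi\le-K\partial_j\tilde h_\pi$. Define
\[
 w_j(\pi):=-J\int_\eta^{1-\eta}\partial_j\tilde h_\pi(t\one)\,dt .
\]
The average of the $w_j(\pi)$ over $j$ is
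$\tilde h_\pi(\eta\one)-\tilde h_\pi((1-\eta)\one)$. This is at most
$2B$, and for $\pi=\pi^\circ$ it is at least $c_0$, by monotonicity.
Thus, for all $i,j$ and all $\pi\in\Sigma$,
\begin{equation}
 \label{eq:w}
 0\le w_i(\pi)\le Kw_j(\pi),\qquad w_j(\pi)\le2BK,\qquad
 w_j(\pi^\circ)\ge c_0/K,
\end{equation}
with constants free of $J$.

By \eqref{eq:inV}, $w_j\in\mathcal V_j$. So we can write
\begin{equation}
 \label{eq:coef}
 w_j(\pi)=G_j(\pi)\sum_{l_1,\dots,l_{n-1}}
 A(j;l_1,\dots,l_{n-1})\,\pi_{l_1}\cdots\pi_{l_{n-1}},
\end{equation}
with coefficients symmetric in
$l_1,\dots,l_{n-1}\in\{1,\dots,J,\infty\}$. The sum is bounded by
$2BK/b$ on $\Sigma$. Each coefficient is determined by the restriction
of the sum to a face of $\Sigma$ involving $\pi_\infty$ and at most
$n-1$ other variables. By equivalence of norms on homogeneous
polynomials of degree $n-1$ in at most $n$ variables, the coefficients
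are bounded uniformly in $J$.

\subsection{Choosing the censoring times}

Fix an integer $L\ge n$, and round each coefficient in \eqref{eq:coef}
down to a multiple of $1/L$. Colour each set
$\{i_1<\dots<i_n\}\subseteq\{1,\dots,J\}$ by the table of rounded
values of $A(i_{r_0};i_{r_1},\dots,i_{r_{n-1}})$, indexed by
$r_0\in\{1,\dots,n\}$ and $r_1,\dots,r_{n-1}\in\{1,\dots,n,\infty\}$,
where $i_\infty=\infty$. The number of colours is bounded independently
of $J$. By the finite Ramsey theorem, for $J$ large enough there are
$2L+1+n$ indices all of whose $n$-element subsets have the same colour.
Label the lowest $2L+1$ of them
\[
 j_0<\ell_1<j_1<\dots<\ell_L<j_L .
\]
The top $n$ indices serve to complete any smaller subset to one of size
$n$. Hence a rounded coefficient with arguments among the labelled
indices and $\infty$ depends only on the \emph{pattern} of those
arguments: which are infinite, and the order and ties among the rest.

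For $g\in[b,1]$, let $\pi^g$ have $\pi_\infty=g$ and mass $(1-g)/L$ at
each of $\ell_1,\dots,\ell_L$. The function $g\mapsto w_{j_0}(\pi^g)$
is a polynomial of degree at most $n$, non-negative on $[b,1]$ and at
least $c_0/K$ at $g=1$. By equivalence of norms again, we can choose
$g\in[b,b']$ with $w_{j_0}(\pi^g)\ge c_1$, where $c_1>0$ is free of $J$
and $L$.

For $0\le i\le L$ put
\[
 y_i:=G_{j_i}(\pi^g)=1-(1-g)\,i/L .
\]
Take $j=j_i$ and $\pi=\pi^g$ in \eqref{eq:coef}. Consider a pattern
with $r$ distinct indices below $j_i$, $s$ distinct finite indices
above it, and $v$ infinite entries. The products
$\pi_{l_1}\cdots\pi_{l_{n-1}}$ with this pattern sum to
\[
 \binom ir\binom{L-i}s\,g^v\left(\frac{1-g}L\right)^{n-1-v}.
\]
This is a polynomial in $i$, and so in $y_i$, of degree
$r+s\le n-1$. All the products together sum to $1$, so rounding changes
\eqref{eq:coef} by at most $1/L$. Including the factor $G_{j_i}=y_i$,
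we obtain a polynomial $f_L$ of degree at most $n$ with
\begin{equation}
 \label{eq:fL}
 f_L(0)=0,\qquad|f_L(y_i)-w_{j_i}(\pi^g)|\le1/L\quad(0\le i\le L).
\end{equation}

Let $L\to\infty$. The $y_i$ are equally spaced over an interval
containing $[b',1]$, and $|f_L(y_i)|\le2BK+1$. Interpolation at $n+1$
well separated $y_i$ bounds the coefficients of $f_L$, so a subsequence
converges to a polynomial $f$. By \eqref{eq:w} and \eqref{eq:fL}, $f$
satisfies \eqref{eq:goal}, with $f(1)\ge c_1$. This completes the proof
of the theorem. \qed

\section{Examples}
\label{sec:ex}

\subsection{One or two individuals}

The choice $\varphi(y)=y$ in \eqref{eq:Rphi} gives $W_i=1$, the
unweighted score, which is $(1/a)$-faithful. Since $K_1(a)=1/a$, no
locally bounded rule that scores individuals one at a time improves on
\eqref{eq:S}.

For $n=2$, $\varphi^*(y)$ is proportional to $y(1+a-y)$. Up to a
constant, each individual receives weight $a$ until the other is seen
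to be censored, and weight $1+a$ afterwards. This attains
$K_2(a)=(1+a)^2/(4a)$.

\subsection{Kaplan--Meier type weights}

For $\varphi(y)=1-(1-y)^n$ we have $\beta_s=n/(n-s)$. By
\eqref{eq:prod} with $\zeta=n$, while individual $i$ is at risk
$W_i(u)$ is the reciprocal of the Kaplan--Meier estimate of $G(u)$ from
the whole sample. So $R^\varphi$ is the usual inverse probability of
censoring weighted score. By \eqref{eq:omega} it is proper for every
$n$, and is $K$-faithful with
\[
 K=\frac1{1-(1-a)^n}.
\]
This constant is exact. Let $P$ have constant hazard tending to $0$,
and let $C=\tau$ with probability $a/\fbar_P(\tau)$, and $C=\tau/2$
otherwise. Then $\omega=1$ before $\tau/2$, while
$\omega\to\varphi(a)$ after it. Now compare a forecast that errs only
before $\tau/2$ with one that errs only after.

For $a=0.01$ and $n=20$, the unweighted, Kaplan--Meier and optimal
factors are $100$, $5.49$ and $1.075$. To reach a fixed $K>1$ as
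$a\to0$, Kaplan--Meier weights need $n\sim a^{-1}\log\{K/(K-1)\}$,
whereas the least possible sample size is
$n\sim a^{-1/2}\artanh(K^{-1/2})$.

\subsection{Fej\'er type weights}

The rule given by \eqref{eq:phistar} uses the value of $a$. To avoid
this, write $y=\sin^2t$ and take
\[
 \varphi(y)=1-\frac{\sin^2\{(n+1)t\}}{(n+1)^2\sin^2t}.
\]
This is a polynomial of degree $n$ in $y$, zero at $0$ and positive on
$(0,1]$, with $1-\{(n+1)^2y\}^{-1}\le\varphi(y)\le1$. The one proper
rule $R^\varphi$ is therefore $K$-faithful with
$K=[1-\{(n+1)^2a\}^{-1}]^{-1}$ at every level $a>(n+1)^{-2}$. It too
needs only of order $a^{-1/2}$ individuals.

\section{Application to an exponential fit}

Let $Q_\lambda$ have constant hazard $\lambda$, and add up the optimal
scores over independent samples of size $n$ from an admissible pair
$(P,\Pi)$. The total is $\gamma(\lambda)\,E+\psi'(\lambda)\,D$, where
\[
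 D=\sum_iW_i(m_i)\,\delta_i,\qquad E=\sum_i\int_0^{m_i}W_i(u)\,du .
\]
Almost surely, $D$ and $E$ are both positive once there are enough
samples. The minimiser is then $D/E$ for every $\psi$, a weighted
version of the estimate in \cite{dawid}. It converges to
\[
 \lambda^*=\frac{\int_0^\tau\lambda_P\,\fbar_P\,\omega\,du}
                {\int_0^\tau\fbar_P\,\omega\,du},
\]
which minimises the expected score. So, however far $P$ is from
exponential, and for all $\psi$ at once,
\[
 d(P,Q_{\lambda^*})\le K_n(a)\,\min_\lambda d(P,Q_\lambda).
\]

\section*{Comment}

The theorem concerns expected scores only. The optimal weights can be
negative and large, and nothing is claimed about the variance of the
score. The proof of part (ii) uses local boundedness, and we do not
know whether that condition can be dropped.

The score \eqref{eq:S} appears in \cite{dm}; its propriety is proved,
and its dependence on censoring noted, in \cite{dawid}. The closest
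earlier remedy we know is Hjort's \cite{hjort}, who reweights the
likelihood so that the large-sample fit of a wrong model is free of the
censoring distribution. Inverse probability weighting of the Brier
score is developed in \cite{graf,gerds}, and Jonkers et al.\
\cite{jonkers} construct censored versions of general scores when the
censoring distribution is known or separately estimated. Stute
\cite{stute} gives the exact bias of Kaplan--Meier integrals. Scores
using several observations jointly are studied in \cite{multi}, where
the polynomial form of their expectations also yields lower bounds. We
know of no earlier lower bound on the misranking caused by censoring
that covers general functions of a sample.

Several tools are borrowed. The conditional law of the pointer in
\eqref{eq:prod} is Kerov's transition measure, and $\mu_u$ is an
instance of the Markov--Krein correspondence \cite{kerov}. Bias
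reduction by polynomial approximation is discussed in \cite{jiao}.
Random-sign perturbations are standard in nonparametric testing
\cite{ingster}, and the use of Ramsey's theorem to make a procedure
depend only on order follows \cite{moran}.

\begin{thebibliography}{99}

\bibitem{multi} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan and
B.~Waggoner (2017). Multi-observation elicitation. \emph{Conference on
Learning Theory}. arXiv:1706.01394.

\bibitem{dawid} A.~P. Dawid (2026). Proper scoring rules for survival
times. arXiv preprint, September 2026.

\bibitem{dm} A.~P. Dawid and M.~Musio (2014). Theory and applications
of proper scoring rules. \emph{Metron} \textbf{72}, 169--183.

\bibitem{gerds} T.~A. Gerds and M.~Schumacher (2006). Consistent
estimation of the expected Brier score in general survival models with
right-censored event times. \emph{Biometrical Journal} \textbf{48},
1029--1040.

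\bibitem{graf} E.~Graf, C.~Schmoor, W.~Sauerbrei and M.~Schumacher
(1999). Assessment and comparison of prognostic classification schemes
for survival data. \emph{Statistics in Medicine} \textbf{18},
2529--2545.

\bibitem{hjort} N.~L. Hjort (1992). On inference in parametric survival
data models. \emph{International Statistical Review} \textbf{60},
355--387. arXiv:2603.22374.

\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina (2003).
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer.

\bibitem{jiao} J.~Jiao and Y.~Han (2017). Bias correction with
jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

\bibitem{jonkers} J.~Jonkers, G.~Van Wallendael, L.~Duchateau and
S.~Van Hoecke (2026). Proper scoring rules for right-censored survival
data. arXiv:2606.06393.

\bibitem{kerov} S.~V. Kerov (1993). Transition probabilities for
continual Young diagrams and the Markov moment problem.
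\emph{Functional Analysis and its Applications} \textbf{27}, 104--117.

\bibitem{moran} S.~Moran, M.~Snir and U.~Manber (1985). Applications of
Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}
\textbf{32}, 938--949.

\bibitem{stute} W.~Stute (1994). The bias of Kaplan--Meier integrals.
\emph{Scandinavian Journal of Statistics} \textbf{21}, 475--484.

\end{thebibliography}

\end{document}
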